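# A Capacity Law for Convex Dynamic Sharing Through the ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ subsystems that share $p$ resources under time-varying convex costs, with one iteration of the alternating direction method of multipliers (ADMM) per period. No strong convexity or smoothness is assumed. We require that the ADMM subproblems be solvable and that some path of equilibria lie in a known ellipsoid, which may describe slow, smooth or nearly periodic motion. A period is *missed* if the posted supply and price are farther than $\delta$ from the demand curve or from the supply curve. For every ellipsoid, we determine the minimax number of missed periods up to absolute multiplicative and additive constants. It is a trimmed Shannon capacity of a Gaussian channel built from the ellipsoid. A deterministic ADMM with cutting-plane warm starts attains the upper bound. The lower bound holds for every randomized coordinator that posts before the current local costs are revealed, even one that knows all earlier costs and has unlimited computing power. For autoregressive drift, the capacity per period is an explicit frequency integral. In particular, if the $m$th differences of the path have root mean square at most $d$, the minimax long-run fraction of missed periods has order $\min\{1,(p^{m-1/2}d/\delta)^{1/m}\}$ for each fixed $m$.

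## I. Introduction

A grid operator repeatedly chooses how much power to supply and which price to announce. Its customers respond according to their own costs, which change during the day. Similar tasks arise in spectrum allocation and in streaming estimation. Each is a time-varying sharing problem, whose objective is a sum of local costs plus a cost of the total allocation [2]. The number of subsystems may be very large even when there are few resources, and there is rarely time to solve each instance.

Cao and Liu [1] proposed running one ADMM iteration per period. They showed that the steady-state error is proportional to the drift of the optimal point, provided that both cost terms are strongly convex and the shared cost is smooth. Their paper suggests two questions. First, both of its experiments use an $\ell_1$ shared cost, which is neither smooth nor strongly convex. What can one iteration per period achieve without curvature? Second, its motivating example is a daily demand cycle, which is predictable even when it moves quickly. Which property of the motion determines how hard tracking is?

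The literature answers these questions only in part. Without strong convexity, Simonetto [3] bounds the root mean square residual of running averaged iterations, including the ADMM, by a multiple of $\sqrt{Rd}$. Here $d$ is the drift per period and $R$ bounds the iterates. Kamijima, Marumo and Takeda [4] obtain a per-period objective gap of order $\epsilon^{2/3}$ for composite costs that vary by $\epsilon$. Both results are dimension-free. Prediction-correction methods gain higher orders of accuracy from smooth motion, but rely on strong convexity [5].

Another approach starts from the fact that each ADMM iteration produces a half-space containing the equilibrium (Lemma 1). Choosing warm starts by convex body chasing [6], [7] therefore gives
$$O\big(\min\{p,\sqrt{p\log K}\}\,(R+Kd)/\delta\big)$$
misses in $K$ periods. The horizon-free chasing ratio $p$ is optimal [8], and this bound gains nothing from smoothness or periodicity. For a target that does not move, optimal cumulative bounds under half-space feedback were recently obtained in [9].

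We answer both questions for all ellipsoidal models of the motion. The results assume closed convex costs, solvable ADMM subproblems and a known model.

- We give a deterministic algorithm that uses one ADMM iteration per period and misses at most $300\,\mathcal C_\delta$ periods. The quantity $\mathcal C_\delta$ is a trimmed channel capacity of the model. It depends neither on $n$ nor on the costs (Theorem 1).
- For every model, we show that every coordinator that posts before seeing the current local costs misses at least $\frac1{12}\lfloor\mathcal C_\delta/3000\rfloor$ periods in expectation on some instance (Theorem 2). Thus solving all earlier instances exactly improves the worst case only by absolute constants.
- We compute the capacity per period of every autoregressive model (Theorem 3). For the bounded drift of [1], this gives $O\big(p\log(1+R^2/(p\delta^2))+K\sqrt p\,d/\delta\big)$ misses, and the order of the second term is optimal.

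The warm start is a regularized form of the method of inscribed ellipsoids [10], and Proposition 1 adapts the volume argument behind that method. Similar objectives and constraints appear in confidence-weighted learning [11]. Log-determinant bounds are familiar in online classification and regression [12], [13], where the test direction is shown before the prediction. Here it is revealed afterwards. The lower bound reveals posterior quantiles, as in Horstein's feedback scheme [14]. To our knowledge, the matching bounds for every model and the resulting frequency formula are new.

Section II describes the problem and the algorithm. Section III proves the three theorems. Section IV works out examples, and Section V concludes.

## II. Problem Statement and Algorithm Development

This section defines the tracking error and the capacity, recalls the ADMM iteration, and constructs the warm starts. Vector norms are Euclidean and logarithms are natural.

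### A. The Statement of the Problem

In period $k=1,\dots,K$, the sharing problem is
$$\text{minimize}\quad f_k(x)+g_k(z)\qquad\text{subject to}\quad Ax=z.\tag{1}$$
Here $x=(x^{(1)},\dots,x^{(n)})\in\mathbb R^{np}$, $f_k(x)=\sum_i f_k^{(i)}(x^{(i)})$ and $A=[I_p,\dots,I_p]$. Costs may take the value $+\infty$. We fix any ADMM penalty $\rho>0$ and divide all costs by it, so that the penalty becomes one.

The demand and supply curves are
$$\mathcal D_k=\{(Ax,\lambda):-A^{\mathsf T}\lambda\in\partial f_k(x)\},\qquad \mathcal S_k=\{(z,\lambda):\lambda\in\partial g_k(z)\}.$$
An *equilibrium* is a point of $\mathcal D_k\cap\mathcal S_k$, that is, an optimal total allocation together with an optimal multiplier. We measure the violation of the optimality conditions by
$$e_k(z,\lambda)=\max\{\operatorname{dist}((z,\lambda),\mathcal D_k),\ \operatorname{dist}((z,\lambda),\mathcal S_k)\}.$$

**Definition 1.** A *coordinator* posts a pair $(z_k,\lambda_k)$ in period $k$. It may use private randomness and complete knowledge of $g_1,\dots,g_k$ and $f_1,\dots,f_{k-1}$. Given a tolerance $\delta>0$, period $k$ is *missed* if $e_k(z_k,\lambda_k)>\delta$.

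A *drift model* is a sequence of matrices $\Phi_1,\dots,\Phi_K\in\mathbb R^{p\times\nu}$ known to the coordinator, where $\nu$ is arbitrary. It postulates equilibria $(z_k^*,\lambda_k^*)$ and an unknown vector $\theta^*$ such that
$$w_k:=z_k^*+\lambda_k^*=\Phi_k\theta^*,\qquad k=1,\dots,K.\tag{2}$$
As $\theta^*$ ranges over the unit ball, the path $(w_1,\dots,w_K)$ ranges over a centered ellipsoid, and every centered ellipsoid arises in this way. For instance, $\Phi_k=RI_p$ describes a fixed target. The condition $\sum_k\|w_k-w_{k-1}\|^2\le Kd^2$, with $w_0=0$, describes a slowly moving one.

**Definition 2.** For $T\subseteq\{1,\dots,K\}$, let
$$\operatorname{Cap}_\delta(T)=\max\Big\{\tfrac12\log\det\Big(I+\delta^{-2}\sum_{k\in T}\Phi_k^{\mathsf T}M_k\Phi_k\Big):\ M_k\succeq0,\ \sum_{k\in T}\operatorname{tr}M_k\le1\Big\}.\tag{3}$$
The *trimmed capacity* of the model is
$$\mathcal C_\delta=\min_T\big\{K-|T|+\operatorname{Cap}_\delta(T)\big\}.\tag{4}$$

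Expression (3) is the sum capacity of a Gaussian multiple-access channel with noise variance $\delta^2$ and total power one, in which user $k$ transmits through $\Phi_k^{\mathsf T}$ [16]. Trimming accounts for the fact that giving up a period costs only one miss.

### B. Preliminaries of ADMM

Given a warm start $s_k\in\mathbb R^p$, one ADMM iteration computes
$$\begin{aligned}
z_k&=\arg\min_z\ g_k(z)+\tfrac12\|z-s_k\|^2,&\lambda_k&=s_k-z_k,\\
x_k&\in\arg\min_x\ f_k(x)+\lambda_k^{\mathsf T}Ax+\tfrac12\|Ax-z_k\|^2,\qquad& r_k&=Ax_k-z_k.
\end{aligned}\tag{5}$$
The pair $(z_k,\lambda_k)$ is available before $f_k$ is used, as Definition 1 requires. The residual $r_k$ is the imbalance between demand and supply.

The standard choice of the next warm start is $s_{k+1}=s_k+r_k$. When the shared cost is time-invariant, this is the recursion of [1], with the indices of $z$ and $\lambda$ shifted by one.

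### C. Development of the Cutting-Plane Dynamic ADMM

We retain (5) and change the warm start. The coordinator keeps an ellipsoid of candidates for $\theta^*$, with center $\mu$ and shape matrix $\Sigma\succ0$. A large residual produces a *cut* $a^{\mathsf T}\theta\ge b$.

For a parameter $\beta>0$, define
$$F(\mu,\Sigma)=\beta\big(\|\mu\|^2+\operatorname{tr}\Sigma\big)-\log\det(\beta\Sigma)-\nu.$$
This function is nonnegative and vanishes at $(0,I/\beta)$. After each cut, the ellipsoid is refitted inside all the stored half-spaces:
$$\text{minimize}\quad F(\mu,\Sigma)\qquad\text{subject to}\quad a_j^{\mathsf T}\mu-b_j\ge(a_j^{\mathsf T}\Sigma a_j)^{1/2}\quad\text{for all stored }j.\tag{6}$$

**Algorithm 1.** The inputs are the model, the tolerance $\delta$, a set $T$, and a number $B>0$ with $B\ge\operatorname{Cap}_\delta(T)$.

1. Set $\beta=32B$, $\mu=0$ and $\Sigma=I/\beta$.
2. For $k=1,\dots,K$:
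   - Set $s_k=\Phi_k\mu$ and perform (5), posting $(z_k,\lambda_k)$.
   - If $k\in T$ and $\|r_k\|>\delta/\sqrt2$, store the cut $a=\Phi_k^{\mathsf T}r_k/\|r_k\|$, $b=a^{\mathsf T}\mu$. Then replace $(\mu,\Sigma)$ by a feasible point of (6) whose value is within $10^{-3}$ of the minimum.

Program (6) is strictly convex in $(\mu,\Sigma^{1/2})$ and does not involve the costs. It is invariant under reflection through the span of the $a_j$. Its minimizer therefore has $\mu$ in that span and $\Sigma=I/\beta$ on the orthogonal complement. It can thus be solved in a space whose dimension is at most the number of cuts.

## III. Tracking Analysis

We first state the assumptions. We then prove the upper and lower bounds, and finally evaluate them in steady state.

### A. Assumptions

**Assumption 1.** All costs are closed, proper and convex, and the minimum over $x$ in (5) is attained for every warm start.

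Attainment holds, for example, when $f_k$ is coercive or has a bounded domain.

**Assumption 2.** Some choice of equilibria satisfies (2) with $\|\theta^*\|\le1$.

Equilibria need not be unique, and the costs may otherwise change arbitrarily between periods. Let $\mathcal M_\delta$ denote the minimax expected number of missed periods. The infimum is over coordinators, and the supremum is over cost sequences satisfying both assumptions.

The first inequality below is the familiar firm nonexpansiveness of the ADMM [15].

**Lemma 1.** Under Assumption 1, the iteration (5) and every equilibrium of period $k$ satisfy
$$r_k^{\mathsf T}(z_k^*+\lambda_k^*-s_k)\ge\|r_k\|^2.\tag{7}$$
Moreover,
$$\|r_k\|\le e_k(z_k,\lambda_k)\le\sqrt2\,\|r_k\|.\tag{8}$$

*Proof.* Omit the index $k$. The optimality conditions of (5) give $(z,\lambda)\in\mathcal S$ and $(z+r,\lambda+r)\in\mathcal D$. This proves the upper bound in (8).

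If $(z+v,\lambda+y)\in\mathcal D$, monotonicity of $\partial f$ gives
$$(v-r)^{\mathsf T}(y-r)\le0.\tag{9}$$
Equivalently, $\|r-(v+y)/2\|\le\|v-y\|/2$. Hence
$$\|r\|\le\tfrac12\|v+y\|+\tfrac12\|v-y\|\le(\|v\|^2+\|y\|^2)^{1/2},$$
which proves the lower bound in (8).

If the same point also lies in $\mathcal S$, monotonicity of $\partial g$ gives $v^{\mathsf T}y\ge0$. Expanding (9) then yields (7). ∎

### B. The Upper Bound

By (2) and (7), every cut stored by Algorithm 1 satisfies
$$a^{\mathsf T}\theta^*-b=\frac{r_k^{\mathsf T}(w_k-s_k)}{\|r_k\|}>\frac{\delta}{\sqrt2}.\tag{10}$$
In particular, $a\ne0$ and (6) is always feasible. We first show that each cut makes a fixed amount of progress, regardless of the dimension.

**Proposition 1.** Each cut increases $F(\mu,\Sigma)$ by at least $2\log(9/8)-0.002$.

*Proof.* Let $(\mu_0,\Sigma_0)$ and $(\mu_1,\Sigma_1)$ be the pairs before and after the cut, with values $F_0$ and $F_1$. Both pairs satisfy the old constraints. We construct another pair that satisfies the old constraints and has
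$$F(\bar\mu,\bar\Sigma)\le\tfrac12(F_0+F_1)-\log(9/8).\tag{11}$$
This suffices, because every such pair has value at least $F_0-0.001$.

By simultaneous diagonalization, write
$$\Sigma_0=LL^{\mathsf T},\qquad\Sigma_1=LE^2L^{\mathsf T},\qquad E=\operatorname{diag}(t_1,\dots,t_\nu)\succ0.$$
Put $\bar\mu=(\mu_0+\mu_1)/2$ and $\Delta=(\mu_1-\mu_0)/2$. For an old cut $(a_j,b_j)$, the slacks $h_i=a_j^{\mathsf T}\mu_i-b_j$ satisfy
$$h_0\ge\|L^{\mathsf T}a_j\|,\qquad h_1\ge\|EL^{\mathsf T}a_j\|.$$
The slack at $\bar\mu$ is $(h_0+h_1)/2$.

*Case 1: some $t_i\le1/2$.* Take $\bar\Sigma=\frac14L(I+E)^2L^{\mathsf T}$. The old constraints hold by the triangle inequality. By convexity of the squared Euclidean and Frobenius norms, $\|\bar\mu\|^2+\operatorname{tr}\bar\Sigma$ is at most the average of the corresponding quantities for the two pairs. Also,
$$\log\det\bar\Sigma-\tfrac12(\log\det\Sigma_0+\log\det\Sigma_1)=\sum_i\log\frac{(1+t_i)^2}{4t_i}\ge\log\frac98.$$
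Indeed, every term is nonnegative, and a term with $t_i\le1/2$ is at least $\log(9/8)$. This proves (11).

*Case 2: all $t_i>1/2$.* Put $G=LEL^{\mathsf T}$ and take $\bar\Sigma=G+\Delta\Delta^{\mathsf T}$. The Cauchy–Schwarz inequality gives $a_j^{\mathsf T}Ga_j\le h_0h_1$. Therefore
$$a_j^{\mathsf T}\bar\Sigma a_j\le h_0h_1+\tfrac14(h_1-h_0)^2=\tfrac14(h_0+h_1)^2,$$
so the old constraints hold.

We have $\|\bar\mu\|^2+\|\Delta\|^2=(\|\mu_0\|^2+\|\mu_1\|^2)/2$ and $G\preceq(\Sigma_0+\Sigma_1)/2$. Thus $\|\bar\mu\|^2+\operatorname{tr}\bar\Sigma$ is again at most the average for the two pairs. Furthermore,
$$\det\bar\Sigma=(\det\Sigma_0\det\Sigma_1)^{1/2}\,(1+\Delta^{\mathsf T}G^{-1}\Delta).$$
The new cut has $b=a^{\mathsf T}\mu_0$, so its constraint reads $2a^{\mathsf T}\Delta\ge(a^{\mathsf T}\Sigma_1a)^{1/2}$. Since all $t_i>1/2$, we also have $G\preceq2\Sigma_1$. It follows that
$$\Delta^{\mathsf T}G^{-1}\Delta\ge\frac{(a^{\mathsf T}\Delta)^2}{a^{\mathsf T}Ga}\ge\frac18,$$
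which proves (11). ∎

The capacity limits how much progress is possible in total.

**Theorem 1.** Suppose that Assumption 1 holds and that (2) holds for some $\theta^*$. Then Algorithm 1 stores at most $300B\max\{1,\|\theta^*\|^2\}$ cuts, and it misses no other period of $T$. In particular,
$$\mathcal M_\delta\le300\,\mathcal C_\delta.$$

*Proof.* By (8), a period of $T$ without a cut is not missed. Suppose that $N\ge1$ cuts are stored, and put
$$\Sigma^*=\Big(\beta I+2\delta^{-2}\sum_{j=1}^Na_ja_j^{\mathsf T}\Big)^{-1}.$$
Then $a_j^{\mathsf T}\Sigma^*a_j\le\delta^2/2$ for every $j$. By (10), the pair $(\theta^*,\Sigma^*)$ is feasible for the last program (6). Proposition 1 gives
$$F(\theta^*,\Sigma^*)\ge N\big(2\log(9/8)-0.002\big)-0.001\ge0.2325N.\tag{12}$$

Let $X=(N\delta^2)^{-1}\sum_ja_ja_j^{\mathsf T}$. In (3), choose $M_k=r_kr_k^{\mathsf T}/(N\|r_k\|^2)$ in periods with a cut and $M_k=0$ otherwise. This shows that $\log\det(I+X)\le2B$. Since $\beta\operatorname{tr}\Sigma^*\le\nu$,
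$$F(\theta^*,\Sigma^*)\le\beta\|\theta^*\|^2+\log\det\big(I+(2N/\beta)X\big).\tag{13}$$

If $2N/\beta\le1$, then $N\le16B$. Otherwise, apply the inequality $\log(1+tx)\le t\log(1+x)$, valid for $t\ge1$ and $x\ge0$, to the eigenvalues of $X$. The last term of (13) is then at most $4NB/\beta=N/8$. Together with (12), this gives
$$0.1075N\le32B\|\theta^*\|^2,$$
so $N\le300B\|\theta^*\|^2$.

For the last assertion, take $T$ attaining (4) and $B=\operatorname{Cap}_\delta(T)$. If this capacity is zero, take any positive $B<1/300$. ∎

**Remark 1.** The proof does not use the form of $A$. It therefore covers the dynamic LASSO of [1], where $A=I$, whenever its equilibria follow the model. Curvature can be used afterwards to convert residuals into distances. If $g_k$ is $\sigma$-strongly convex with an $\ell$-Lipschitz gradient, the equilibrium displacement in (9) satisfies $\|v\|^2+\|y\|^2\le(\ell+1/\sigma)v^{\mathsf T}y$. By (9), its norm is at most $\sqrt2(\ell+1/\sigma)\|r_k\|$.

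### C. The Lower Bound

We use two standard facts [17, Section 5]. Marginals of log-concave densities are log-concave. A log-concave probability density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.

**Theorem 2.** For every drift model, every $n\ge1$ and every $\delta>0$,
$$\mathcal M_\delta\ge\frac1{12}\Big\lfloor\frac{\mathcal C_\delta}{3000}\Big\rfloor.$$

*Proof.* Put $N=\lfloor\mathcal C_\delta/3000\rfloor$ and $\eta=6\delta$. We may assume that $N\ge1$.

*Step 1: selecting periods and directions.* Start with $\Gamma=I/(3N)$ and scan $k=1,\dots,K$. Let $v$ be the largest eigenvalue of $\Phi_k\Gamma\Phi_k^{\mathsf T}$, with unit eigenvector $u$. If $v\ge54\eta^2$, select period $k$, set
$$a=\Phi_k^{\mathsf T}u,\qquad\kappa=54/v\le\eta^{-2},$$
and add $\kappa aa^{\mathsf T}$ to $\Gamma^{-1}$. Each selection multiplies $\det\Gamma^{-1}$ by $1+\kappa a^{\mathsf T}\Gamma a=55$.

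We claim that at least $N$ periods are selected. Suppose not, and let $T$ be the set of unselected periods. Since $\Gamma$ only decreases, its final value satisfies $\Phi_k\Gamma\Phi_k^{\mathsf T}\preceq54\eta^2I$ for all $k\in T$. Put $P=3N\Gamma\preceq I$. For $X\succeq0$,
$$\det(I+X)\det P=\det(P+P^{1/2}XP^{1/2})\le\det(I+P^{1/2}XP^{1/2})\le e^{\operatorname{tr}(PX)}.$$
For any $X=\delta^{-2}\sum_{k\in T}\Phi_k^{\mathsf T}M_k\Phi_k$ allowed in (3), this yields
$$\log\det(I+X)\le N\log55+3N\cdot54\cdot36\le5837N.$$
Hence $\mathcal C_\delta\le N+5837N/2<3000N$, a contradiction.

Denote the first $N$ selections by $(k_j,u_j,a_j,\kappa_j)$. For $J\subseteq\{1,\dots,N\}$, put $X_J=\sum_{j\in J}\kappa_ja_ja_j^{\mathsf T}$. Then
$$\det(I+3NX_J)\ge55^{|J|}.\tag{14}$$
To see this, add the terms in increasing order of $j$. Omitting earlier terms only increases the current $\Gamma$, so each factor is at least $55$.

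*Step 2: a random instance.* Let $\gamma$ be the Gaussian law with mean zero and covariance $I/(3N)$, and draw $\theta\sim\gamma$. Starting from $V_0=\mathbb R^\nu$, define closed convex sets recursively.

Conditionally on $\theta\in V_{j-1}$, the variable $a_j^{\mathsf T}\theta$ has a log-concave density. Divide the line into three closed intervals of conditional probability $1/3$. Let $I_j$ be the interval containing $a_j^{\mathsf T}\theta$, and put
$$V_j=V_{j-1}\cap\{\theta':a_j^{\mathsf T}\theta'\in I_j\}.$$
Thus $\gamma(V_j)=3^{-j}$.

Let $\theta^*$ be the point of $V_N$ nearest to the origin. If $\theta^*\neq0$, then $V_N$ lies in a half-space at distance $\|\theta^*\|$ from the origin. The Gaussian tail bound gives
$$3^{-N}\le\exp(-3N\|\theta^*\|^2/2).$$
In either case, $\|\theta^*\|\le1$.

Set $g_k=0$, and fix subsystems $2,\dots,n$ at zero by indicator costs. In period $k_j$, let $f^{(1)}_{k_j}$ be zero on $\{x:u_j^{\mathsf T}x\in I_j\}$ and $+\infty$ elsewhere. In all other periods, let $f_k^{(1)}=0$. Then $(\Phi_k\theta^*,0)$ is an equilibrium in every period, and both assumptions hold. The instance does not depend on the coordinator.

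*Step 3: many selected periods remain uncertain.* Let
$$J=\{j:\operatorname{Var}(a_j^{\mathsf T}\theta\mid V_{j-1})\le\eta^2\},\qquad\bar\theta=\mathbb E[\theta\mid V_N].$$
Both are determined by $I_1,\dots,I_N$. Fix these intervals. Then
$$\begin{aligned}
\det(I+3NX_J)^{-1/2}
&\ge\int\exp\big(-\tfrac12(\theta'-\bar\theta)^{\mathsf T}X_J(\theta'-\bar\theta)\big)\,d\gamma(\theta')\\
&\ge3^{-N}\exp\Big(-\tfrac12\sum_{j\in J}\kappa_j\operatorname{Var}(a_j^{\mathsf T}\theta\mid V_N)\Big).
\end{aligned}$$
The first inequality holds because the integral equals the left side times $\exp(-\frac12\bar\theta^{\mathsf T}X_J(I+3NX_J)^{-1}\bar\theta)$. The second follows by restricting the integral to $V_N$ and applying Jensen's inequality. Using (14) and $\log55>4$, we obtain
$$2|J|\le N\log3+\tfrac12\sum_{j\in J}\kappa_j\operatorname{Var}(a_j^{\mathsf T}\theta\mid V_N).\tag{15}$$

The event $j\in J$ is determined by $I_1,\dots,I_{j-1}$. The law of total variance therefore gives
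$$\mathbb E\big[\mathbf 1_{j\in J}\operatorname{Var}(a_j^{\mathsf T}\theta\mid V_N)\big]\le\eta^2\Pr(j\in J).$$
Taking expectations in (15) and using $\kappa_j\le\eta^{-2}$ yields
$$\mathbb E|J|\le\tfrac23N\log3<\tfrac34N.$$

*Step 4: counting misses.* Condition on $I_1,\dots,I_{j-1}$ and on the coordinator's randomness. This fixes $z_{k_j}$, while $I_j$ remains uniform among its three possibilities.

If $j\notin J$, the density bound shows that the middle interval has length greater than $\eta/3=2\delta$. Hence $u_j^{\mathsf T}z_{k_j}$ is farther than $\delta$ from at least one of the outer intervals. Since
$$e_{k_j}(z_{k_j},\lambda_{k_j})\ge\operatorname{dist}(u_j^{\mathsf T}z_{k_j},I_j),$$
the period is missed with conditional probability at least $1/3$.

The expected number of misses is therefore at least $(N-\mathbb E|J|)/3\ge N/12$. One of the finitely many instances attains at least this average. ∎

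**Remark 2.** Theorems 1 and 2 together give the capacity law
$$\frac1{12}\Big\lfloor\frac{\mathcal C_\delta}{3000}\Big\rfloor\le\mathcal M_\delta\le300\,\mathcal C_\delta.$$
The upper bound learns from the residuals alone, whereas the lower bound allows complete knowledge of the past. We have not optimized the constants.

### D. Steady-State Behavior

Let $q(\zeta)=1+q_1\zeta+\dots+q_m\zeta^m$ be a real polynomial, and let $d>0$. The associated autoregressive model consists of the paths satisfying
$$w_k=0\ \ (k\le0),\qquad\sum_{k=1}^K\|w_k+q_1w_{k-1}+\dots+q_mw_{k-m}\|^2\le Kd^2.\tag{16}$$
No stability condition is imposed on $q$. Define
$$\mathcal I=\frac p{4\pi}\int_{-\pi}^{\pi}\log\Big(|q(e^{i\omega})|^2+\frac{d^2}{p\delta^2}\Big)\,d\omega.\tag{17}$$

**Theorem 3.** For the model (16), $\operatorname{Cap}_\delta(\{1,\dots,K\})\le K\mathcal I$ for every $K$, and $\mathcal C_\delta/K\to\min\{1,\mathcal I\}$. Consequently,
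$$\frac{\min\{1,\mathcal I\}}{36000}\le\liminf_{K\to\infty}\frac{\mathcal M_\delta}K\le\limsup_{K\to\infty}\frac{\mathcal M_\delta}K\le300\min\{1,\mathcal I\}.$$

*Proof.* Put $c=d^2/(p\delta^2)$ and
$$H(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\log(|q(e^{i\omega})|^2+t)\,d\omega,$$
so that $\mathcal I=pH(c)/2$. Let $Q$ be the $K\times K$ lower triangular Toeplitz matrix of $q$, and let $W=Q^{-1}$. The model has $\Phi_k=d\sqrt K\,W_{k,:}\otimes I_p$, where $W_{k,:}$ is the $k$th row of $W$.

The objective in (3) is concave. It is unchanged when all the $M_k$ are conjugated by the same orthogonal matrix. Averaging over these matrices allows us to take each $M_k$ proportional to $I_p$. Thus $\operatorname{Cap}_\delta(T)$ is the maximum of $\frac p2\Lambda_K(D)$ over diagonal $D\succeq0$ supported on $T$ with $\operatorname{tr}D\le cK$, where
$$\Lambda_K(D)=\log\det(I+D^{1/2}WW^{\mathsf T}D^{1/2})=\log\det(Q^{\mathsf T}Q+D).$$
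The last equality uses $\det Q=1$.

*Step 1: comparison with a circulant matrix.* For $K>m$, let $\widetilde Q$ be the circulant matrix of $q$. It differs from $Q$ only in its first $m$ rows. Hence $Q^{\mathsf T}Q-\widetilde Q^{\mathsf T}\widetilde Q$ has rank at most $2m$ and norm bounded independently of $K$. For fixed $\epsilon>0$, it follows that
$$\Lambda_K(D)=\log\det(\widetilde Q^{\mathsf T}\widetilde Q+D)+O(1)$$
uniformly in $K$ and in diagonal $D\succeq\epsilon I$.

By concavity and cyclic symmetry, averaging the diagonal of $D$ cannot decrease the determinant on the right. The eigenvalues of $\widetilde Q^{\mathsf T}\widetilde Q$ are $|q(e^{2\pi ij/K})|^2$. Using Riemann sums and $\Lambda_K(D)\le\Lambda_K(D+\epsilon I)$, we obtain
$$\frac{\Lambda_K(cI)}K\to H(c),\qquad\limsup_{K\to\infty}\ \max_{\operatorname{tr}D\le cK}\frac{\Lambda_K(D)}K\le H(c+\epsilon).\tag{18}$$

*Step 2: the bound for every horizon.* If $Y$ is block lower triangular with diagonal blocks $Y_1$ and $Y_2$, then
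$$\det(I+YY^{\mathsf T})\ge\det(I+Y_1Y_1^{\mathsf T})\det(I+Y_2Y_2^{\mathsf T}).$$
Indeed, the first diagonal block of $I+YY^{\mathsf T}$ is $I+Y_1Y_1^{\mathsf T}$, and its Schur complement dominates $I+Y_2Y_2^{\mathsf T}$.

Since $W$ is lower triangular and Toeplitz, this gives
$$\ell\,\Lambda_K(D)\le\Lambda_{\ell K}(D\oplus\dots\oplus D),$$
with $\ell$ copies of $D$. Apply (18), and let $\ell\to\infty$ and then $\epsilon\to0$. We obtain $\Lambda_K(D)\le KH(c)$ whenever $\operatorname{tr}D\le cK$. This proves the first assertion and the bound $\mathcal C_\delta\le K\min\{1,\mathcal I\}$.

*Step 3: trimming.* Let $y=\sqrt c\,W\xi+\xi'$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors. Define
$$\iota_k=\log\operatorname{Var}(y_k\mid y_1,\dots,y_{k-1}).$$
These numbers do not depend on $K$, and $\sum_{k\le K}\iota_k=\Lambda_K(cI)$. Conditioning also on $\xi_1$ and $\xi_1'$ restarts the process one period later. Hence $\iota_{k+1}\ge\iota_k$, and (18) implies that $\iota_k\to H(c)$.

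For any $T$, choose $D$ equal to $c$ on $T$ and zero elsewhere. Conditioning on fewer variables cannot decrease a Gaussian conditional variance, so
$$\Lambda_K(D)=\log\det\operatorname{Cov}\big((y_k)_{k\in T}\big)\ge\sum_{k\in T}\iota_k.$$
Therefore $\mathcal C_\delta\ge\sum_{k\le K}\min\{1,p\iota_k/2\}$, which proves the limit. The bounds on $\mathcal M_\delta$ follow from Theorems 1 and 2. ∎

**Remark 3.** For a cycle of $\tau$ periods, the choice $q(\zeta)=1-\zeta^\tau$ gives the same integral as $q(\zeta)=1-\zeta$. The miss rate is then governed by the change from one cycle to the next. For general $q$, Jensen's formula shows that $\mathcal I$ tends to $p\sum\log(1/|\zeta_j|)$ as $d\to0$, where the sum is over the roots inside the unit disk. This is the threshold in the data-rate theorem of control [18].

## IV. Examples

We treat three examples analytically: slow or smooth drift, the standard warm start, and subsystems that respond only to prices.

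### A. Slow and Smooth Drift

Write $\nabla w_k=w_k-w_{k-1}$ for the backward difference.

**Corollary 1.** Let Assumption 1 hold, and let $1\le m<K$ and $R,d>0$ be known. Suppose that some choice of equilibria satisfies
$$\|w_k\|\le R\quad(1\le k\le m),\qquad\sum_{k=m+1}^K\|\nabla^mw_k\|^2\le Kd^2.$$
Then Algorithm 1, with suitable inputs, misses at most
$$300\,mp\log\Big(1+\frac{mR^2K^{2m-2}}{p\delta^2}\Big)+c_mK\Big(\frac{p^{m-1/2}d}{\delta}\Big)^{1/m}\tag{19}$$
periods, where $c_m$ depends only on $m$ and $c_1=300$. As $K\to\infty$, the minimax fraction of missed periods for this class has order
$$\min\{1,(p^{m-1/2}d/\delta)^{1/m}\},$$
with constants depending only on $m$.

*Proof.* For $q(\zeta)=(1-\zeta)^m$, the integral of $\log|q|^2$ vanishes. Hence
$$H(c)=\frac1\pi\int_0^\pi\log\big(1+c\,(2\sin(\omega/2))^{-2m}\big)\,d\omega.$$
Since $2\omega/\pi\le2\sin(\omega/2)\le\omega$, rescaling $\omega$ gives
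$$\frac{\log2}{\pi}\min\{\pi,c^{1/(2m)}\}\le H(c)\le c_m'\,c^{1/(2m)}\tag{20}$$
for a constant $c_m'$. For $m=1$, the exact value is $H(c)=2\operatorname{arsinh}(\sqrt c/2)\le\sqrt c$.

Split the path into the polynomial of degree less than $m$ interpolating $w_1,\dots,w_m$ and a remainder. The remainder satisfies (16). The polynomial part follows a model $\Phi_k'$ with parameter $(w_1,\dots,w_m)/(R\sqrt m)\in\mathbb R^{mp}$. The Lagrange coefficients are at most $K^{m-1}$ in absolute value, so $\|\Phi'_k\|^2\le m^2R^2K^{2m-2}$ in operator norm. By the arithmetic-geometric mean inequality, the capacity of this model is at most
$$B'=\frac{mp}2\log\Big(1+\frac{mR^2K^{2m-2}}{p\delta^2}\Big).$$

Concatenate the two models. The combined parameter has squared norm at most two. By Fischer's determinant inequality and Theorem 3, the combined capacity is at most $B'+K\mathcal I$. Theorem 1, with $T=\{1,\dots,K\}$, gives (19).

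Finally, the class contains the paths (16) delayed by $m$ periods. Theorem 3 and (20) give the lower bound. ∎

For problem (1), the drift $d_k$ of [1] satisfies $\|\nabla w_k\|\le\sqrt2\,d_k$. Their bounded-drift hypothesis is thus covered by $m=1$, for which (19) reads
$$300\Big[p\log\Big(1+\frac{R^2}{p\delta^2}\Big)+\frac{K\sqrt p\,d}{\delta}\Big].\tag{21}$$
If the path has a bounded $m$th derivative and is sampled with period $h$, then $d=O(h^m)$. The error is then $O(p^{m-1/2}h^m)$ outside any prescribed positive long-run fraction of the periods, even for nonsmooth costs.

**Remark 4.** The long-run rate $\min\{1,\sqrt p\,d/\delta\}$ remains necessary under the pointwise condition $\|\nabla w_k\|\le d$. Take $n=1$ and $g_k=0$. With $f_k=0$, let $w_k$ move for $\lceil4\delta\sqrt p/d\rceil$ periods to a fresh uniformly random point of $\{\pm2\delta\}^p$. Then let it rest for $p$ periods, in the $i$th of which $f_k$ fixes only the $i$th coordinate. Each resting period is missed with probability at least $1/2$, and the construction can be repeated. Since $\delta$ is arbitrary, no error bound depending only on $p$ and $d$ can hold in every period for general convex costs.

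### B. The Standard Warm Start

The next example shows that the standard recursion does not attain (21).

**Proposition 2.** For $0<d<R$, there is an instance with $p=2$, a time-invariant shared cost, $\|w_1\|=R$ and $\|\nabla w_k\|=d$ for $k\ge2$, on which the dynamic ADMM of [1] has $\|r_k\|\ge\sqrt{Rd}$ in every period.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and define $\varphi\in(0,\pi/2)$ by $d=R(1-\cos\varphi)$. Let
$$w_1=-R,\qquad w_{k+1}=w_k-de^{ik\varphi},\qquad z_k^*=\operatorname{Re}w_k,\qquad\lambda_k^*=i\operatorname{Im}w_k.$$
Take $n=1$ and let $g_k$ be the indicator of the real axis. Let $f_k(x)=-\lambda_k^{*\mathsf T}x$ on the line $z_k^*+e^{i\varphi}\mathbb R$, and $+\infty$ elsewhere. Then $(z_k^*,\lambda_k^*)$ is an equilibrium.

Both minimizations in (5) are projections onto lines. They give
$$s_k+r_k-w_k=e^{i\varphi}\cos\varphi\,(s_k-w_k).$$
Starting from $s_1=0$, the rule $s_{k+1}=s_k+r_k$ therefore yields $s_k-w_k=Re^{i(k-1)\varphi}$ by induction. Hence
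$$\|r_k\|=R\sin\varphi=\sqrt{d(2R-d)}\ge\sqrt{Rd}.\qquad∎$$

By (8), the standard recursion misses every period of this instance when $\delta<\sqrt{Rd}$. Algorithm 1 misses a long-run fraction $O(d/\delta)$.

### C. Subsystems That Respond Only to Prices

As in [1], the $x$-update in (5) is a joint minimization over the subsystems. When the local costs are strongly convex, it can be replaced by independent responses, using Tseng's alternating minimization step [19].

**Corollary 2.** Suppose that all costs are closed, proper and convex, and that every normalized $f_k^{(i)}$ is strongly convex with constant at least $n$. Suppose also that some equilibrium prices satisfy $\lambda_k^*=\Phi_k\theta^*$ with $\|\theta^*\|\le1$. In Algorithm 1, replace (5) by
$$x_k^{(i)}=\arg\min_x\ f_k^{(i)}(x)+s_k^{\mathsf T}x,\qquad z_k=\arg\min_z\ g_k(z)+\tfrac12\|z-Ax_k-s_k\|^2.$$
Put $r_k=Ax_k-z_k$, and use the cut threshold $\delta$. Then, with $T$ and $B$ chosen as in the proof of Theorem 1, $\|r_k\|\le\delta$ in all but at most $300\,\mathcal C_\delta$ periods.

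*Proof.* Put $v=Ax_k-z_k^*$ and $y=\lambda_k^*-s_k$. Strong convexity and $\|A\|^2=n$ give $v^{\mathsf T}y\ge\|v\|^2$. Since $s_k+r_k\in\partial g_k(z_k)$, monotonicity gives $(v-r_k)^{\mathsf T}(r_k-y)\ge0$. Therefore
$$r_k^{\mathsf T}y\ge\|r_k\|^2+\|v\|^2-v^{\mathsf T}r_k\ge\tfrac34\|r_k\|^2.$$
As $3/4>1/\sqrt2$, every cut satisfies $a^{\mathsf T}\theta^*-b>\delta/\sqrt2$. The bound on the number of cuts in Theorem 1 uses no other property of the iteration. ∎

If the original local costs have strong convexity constant $\widetilde m$, the normalization in Corollary 2 amounts to choosing $\rho\le\widetilde m/n$. Only the prices must follow the model, and the allocations may move arbitrarily.

## V. Conclusion

For convex dynamic sharing with solvable ADMM subproblems and a known ellipsoid of equilibrium paths, the minimax number of missed periods is the trimmed capacity of that ellipsoid, up to absolute constants. One ADMM iteration per period attains this order with suitable warm starts, without strong convexity or smoothness. The guarantee counts missed periods and does not bound the error within them. The lower bound concerns coordinators that post before the current local costs are revealed. It remains open how much is lost when the drift model must also be learned.
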